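# Feasible Descent Methods with Canceling Perturbations: When Is the Accuracy Linear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov proved that a bounded sequence generated by a perturbed feasible descent method has an accumulation point whose residual is at most proportional to the size of the perturbations. We replace this size by a weaker measure that accounts for cancellation between steps, and we remove the lower bound on the stepsizes. The objective has a Lipschitz gradient, the feasible set is a closed convex subset of $\Re^n$, and the iterates are bounded. Suppose that each perturbation consists of a gradient bias of norm at most $\beta$ and the increment of a sequence of norm at most $\sigma$. Then some accumulation point has residual $O(\beta+\sigma^{1/2})$, and the exponent $1/2$ cannot be raised in general. The bound improves to $O(\beta+\sigma)$, uniformly over objectives with given gradient and Lipschitz bounds, if and only if the feasible set satisfies a condition that we call normal stability. Polyhedra, planar convex sets, and convex sets given by smooth constraints with independent active gradients are normally stable; nonpolyhedral cones are not. The same condition decides whether the incremental gradient projection method has accuracy linear in its stepsize.

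**Key Words.** Feasible descent methods, perturbation analysis, normal cones, incremental gradient methods, error feedback.

## 1. Introduction

Let $X\subset\Re^n$ be nonempty, closed and convex, and let $f:\Re^n\to\Re$ be differentiable. Our subject is the problem

$$\min_{x\in X}f(x),\tag{1}$$

where $f\in C^1_L(X)$ for some $L>0$, meaning that

$$\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|,\qquad\forall x,z\in X.\tag{2}$$

Write $[\cdot]^+$ for the projection onto $X$. The stationary points of (1) are the zeros of the residual $r(x):=x-[x-\nabla f(x)]^+$. With errors, the feasible descent methods of Luo and Tseng (Ref. 1) take the form

$$x^{i+1}=[x^i-\eta_i\nabla f(x^i)+e^i+\delta^i]^+,\tag{3}$$

where $e^i$ specifies the method and $\delta^i$ is the perturbation.

Solodov (Ref. 2, Theorem 2.1) analyzed (3) with stepsizes bounded away from zero and perturbations that need not vanish. Under conditions recalled in Remark 2.1, he showed that every bounded sequence of iterates has an accumulation point at which $\|r\|$ is at most a constant times the asymptotic size of $\delta^i$.

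This constant must blow up as the stepsizes decrease, because a fixed $\delta$ is a gradient error of size $\|\delta\|/\eta_i$. The theorem therefore gives no small bound when $\|\delta^i\|/\eta_i$ is of order one. That is the usual situation when each step uses one term of a sum or a compressed gradient. Such methods work because successive errors cancel. To record the cancellation, we write

$$\delta^i=\eta_ib^i+w^{i+1}-w^i,\tag{4}$$

and ask whether the accuracy is linear in $\|b^i\|$ and $\|w^i\|$, uniformly in the stepsizes. The choice $w^i=0$ gives the setting of Ref. 2.

Conditions on partial sums of errors go back to Kushner and Clark (Ref. 3). Tadić and Doucet (Ref. 4) combine such a condition with a persistent bias, for unconstrained problems in which the stepsizes and the partial sums vanish. Persistent errors in nonsmooth problems are studied in Refs. 5 and 6, with bounds in terms of the size of the errors.

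When $X=\Re^n$, cancellation is well understood. One merges several steps into one (Refs. 2 and 7), or follows the virtual iterates $x^i-w^i$ (Refs. 8 and 9). A projection at every step obstructs both devices, and recent work responds by changing the algorithm. Ref. 10 projects once per pass, Ref. 11 uses the normal map, and Ref. 12 uses dual averaging.

We keep (3) unchanged and determine the sets $X$ on which the accuracy is linear. Let $N(x)$ be the normal cone to $X$ at $x$. Let $N_\rho(x)$ be the set of finite sums of vectors from the cones $N(z)$ with $z\in X$ and $\|z-x\|\le\rho$. We call $X$ **normally stable** if, for every compact $Q\subset X$, there is a constant $K$ such that

$$\|x-[x+\nu]^+\|\le K\rho,\qquad\forall x\in Q,\ \rho>0,\ \nu\in N_\rho(x),\ \|\nu\|\le1.\tag{5}$$

In words, a sum of normals at nearby points is almost a normal at a nearby point.

For bounded iterates and $\|w^i\|\le\sigma$, Theorem 2.1 shows that the canceling part of (4) contributes $O(\sigma)$ to the residual at some accumulation point when $X$ is normally stable. On an arbitrary $X$, it contributes $O(\sigma^{1/2})$. Theorem 3.1 shows that (5) is also necessary for a linear bound with uniform constants.

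The closest earlier results concern reflected paths. Dupuis and Ishii (Ref. 13) proved a Lipschitz estimate for the Skorokhod map of a polyhedron, and Tanaka (Ref. 14) proved a square-root estimate for general convex domains. These suggest the polyhedral case and the exponent $1/2$, and our treatment of arbitrary $X$ uses Tanaka's interior-ball argument. We also use virtual iterates and, following Davis and Drusvyatskiy (Ref. 15), the Moreau envelope as a merit function. To our knowledge, the characterization by (5) and the dimension reduction behind it (Lemma 2.2) are new.

Section 2 proves the main theorem. Section 3 treats particular methods, the converse, and particular feasible sets. Section 4 discusses limitations. Throughout, $\|\cdot\|$ is the Euclidean norm, and $\Phi(x):=\nabla f(x)+N(x)$ for $x\in X$. We fix a ball of the affine hull of $X$ that is contained in $X$, with center $o_X$ and radius $\alpha_X>0$.

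## 2. Convergence Analysis of Methods with Canceling Perturbations

We begin with standard facts about the Moreau envelope. For $0<\lambda\le1/(2L)$ and $y\in\Re^n$, let

$$V(y):=\min_{z\in X}\{f(z)+\|z-y\|^2/(2\lambda)\}.$$

The function being minimized is strongly convex on $X$. Denote its minimizer by $p(y)$, and put $a(y):=y-p(y)$. The minimizer is characterized by $a(y)/\lambda\in\Phi(p(y))$.

**Lemma 2.1.** The maps $p$ and $a$ are Lipschitz continuous with constants 2 and 3. For $x,z\in X$, $v\in\Phi(x)$, and $y,y'\in\Re^n$,

$$f(z)\ge f(x)+\langle v,z-x\rangle-(L/2)\|z-x\|^2,\tag{6}$$

$$2\lambda[V(y)-V(y')]\ge\|a(y)\|^2-\|y'-p(y)\|^2,\tag{7}$$

$$\lambda|V(y)-V(y')|\le\|y-y'\|\,(\|a(y)\|+4\|y-y'\|),\tag{8}$$

$$\|a(x)\|\le2\lambda\|v\|,\qquad\|r(x)\|\le(2+L+1/\lambda)\|a(x)\|.\tag{9}$$

**Proof.** By (2), $|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le(L/2)\|z-x\|^2$, which gives (6). Adding two instances of (6) yields $\langle v-v',x-x'\rangle\ge-L\|x-x'\|^2$ for $v'\in\Phi(x')$. This implies the Lipschitz bounds.

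Testing the definition of $V(y')$ with $p(y)$ gives (7), and using (7) in both directions gives (8). The first part of (9) follows from $x=p(x+\lambda v)$. Finally, $x=[x-\nabla f(x)+v]^+$ implies $\|r(x)\|\le\|v\|$. Apply this at $p(x)$, and note that $r$ is $(2+L)$-Lipschitz on $X$. □

The next lemma concerns a finite sequence of points $y^i$ and weights $\eta_i,\mu_i\ge0$. To an interval of indices $I=[j,k]$ we attach

$$\Delta_I:=y^j-y^k,\qquad\tau_I:=\sum_{i=j}^{k-1}\eta_i,\qquad\mu_I:=\sum_{i=j}^{k-1}\mu_i,$$

dropping the subscript when $I$ is clear. We call $I$ a **block of radius $\ell$** if $j<k$ and $\|y^i-y^k\|\le\ell$ for $j<i\le k$. The first point $y^j$ is unrestricted, so a single step is a block of any radius. Consecutive blocks of a partition share an endpoint.

**Lemma 2.2.** Given $n$, $A\ge1$, and $\gamma\in(0,1)$, there is $\ell_*\in(0,1/A]$ with the following property. Let $Y\subset\{z\in\Re^n\mid\|z\|\le2\}$ be compact and convex with $0\in Y$, and let $h$ be a linear function that is nonnegative on $Y$. Let $y^s,\dots,y^t$ lie in the unit ball, with $\tau_{[s,t]}\le1$ and $\mu_{[s,t]}\le A$. Suppose that, for every block $[j,k]\subset[s,t]$ of radius $\ell\in[\ell_*,1/A]$, there is $\hat x\in Y$ such that $\|\hat x-y^k\|\le A\ell$ and

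$$\|y^j-z\|^2-\|y^k-z\|^2\ge\tau[h(\hat x)-h(z)]-\sqrt{\tau\mu}-A\ell^2,\qquad\forall z\in Y.\tag{10}$$

Then $[s,t]$ can be partitioned into blocks whose radii lie in $[\ell_*,1/A]$ and have sum of squares at most $\gamma$.

**Proof.** Put $\gamma':=\gamma/(n+1)$ and $\ell_0:=\gamma'/A$. For $m=1,\dots,n$, define

$$\alpha_m:=\ell_{m-1}^2/(10n),\qquad\ell_m:=\alpha_m^6/(13A^2),$$

and let $\ell_*:=\ell_n$. We prove the following claim by induction on $m$; the case $m=n$ is the lemma.

*If $y^{s'},\dots,y^t$ lie within $\ell_m^2$ of an $m$-dimensional subspace $E$, then $[s',t]$ has a partition into blocks whose radii belong to $\{\ell_0,\dots,\ell_m\}$ and have sum of squares at most $(m+1)\gamma'$.*

If $s'=t$, the empty partition serves. For $m=0$, one block of radius $\ell_0$ suffices. Let $m\ge1$, write $\alpha=\alpha_m$ and $\ell=\ell_m$, and note that $(A+12)\ell\le\alpha$ and $2\alpha^2\le\gamma'$.

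Let $\pi$ be the orthogonal projection onto $E$. Put $Z(\zeta):=\{z\in Y\mid h(z)\le\zeta\}$, and let $\varrho(\zeta)$ be the largest radius of a ball of $E$ contained in $\pi Z(\zeta)$. Since $Z(2\zeta)\subset2Z(\zeta)$, we have $\varrho(2\zeta)\le2\varrho(\zeta)$. Set $\zeta_0:=A/\alpha^3$, and let $\zeta$ be the first of $\zeta_0,2\zeta_0,4\zeta_0,\dots$ for which $\varrho(\zeta)\ge\alpha$ or $Z(\zeta)=Y$. Write $Z=Z(\zeta)$ and $\varrho=\varrho(\zeta)$. Then $\varrho>2\alpha$ is possible only if $\zeta=\zeta_0$.

Partition $[s',t]$ backward into blocks of radius $\ell$. Given the right endpoint $k$, let $j\in[s',k)$ be the largest index with $\|y^j-y^k\|>\ell$, or let $j=s'$ if there is none. Every block except possibly the earliest has $\|\Delta\|>\ell$. Call a block *high* if $h(\hat x)>(1+\alpha)\zeta$, and *low* otherwise. If a high block exists, then $Z\ne Y$, and so $\varrho\ge\alpha$.

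We first count blocks when $\varrho\ge\alpha$. Let $o$ be the center of a ball of radius $\alpha$ in $\pi Z$. For each block, choose $z\in Z$ with $\langle\pi\Delta,\pi z-o\rangle=\alpha\|\pi\Delta\|$. Since $\|\Delta-\pi\Delta\|\le2\ell^2$, we have $\langle\Delta,z-o\rangle\ge\alpha\|\Delta\|-6\ell^2$. Adding twice this inequality to (10) gives

$$\|y^j-o\|^2-\|y^k-o\|^2\ge2\alpha\|\Delta\|+\tau[h(\hat x)-\zeta]-\sqrt{\tau\mu}-\alpha\ell.$$

Sum over $q$ consecutive blocks, assuming either that all are high or that $\zeta=\zeta_0$. By the Cauchy–Schwarz inequality,

$$9\ge2\alpha(q-1)\ell-\zeta_0-\sqrt A-q\alpha\ell.$$

Hence $q\alpha\ell\le13A/\alpha^3$, that is,

$$qA\ell^2\le\alpha^2.\tag{11}$$

If $\varrho>2\alpha$, or if all blocks are high, then (11) applies to the whole partition and proves the claim.

It remains to consider the case in which $\varrho\le2\alpha$ and some block is low. Let $s''$ be the right endpoint of the first low block. By (11), the blocks in $[s',s'']$ contribute at most $\alpha^2+\ell^2\le\gamma'$. We show that the induction hypothesis applies to $[s'',t]$.

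Let $D(y):=\operatorname{dist}(y,Z)$. For a low block, $\hat x/(1+\alpha)\in Z$, so $D(y^k)\le2\alpha+A\ell\le3\alpha$. For a high block, use (10) with $z$ the point of $Z$ nearest to $y^j$:

$$D(y^k)^2-D(y^j)^2\le-\alpha\zeta\tau+\sqrt{\tau\mu}+A\ell^2\le\frac{\mu}{4\alpha\zeta_0}+A\ell^2.$$

By (11), $D^2$ grows by at most $5\alpha^2/4$ along any string of high blocks. Thus $D\le4\alpha$ at all block endpoints in $[s'',t]$, and $D(y^i)\le5\alpha$ for all $i\in[s'',t]$.

By John's theorem (Ref. 16), a convex body in $E$ contains an ellipsoid whose dilation by $m$ about its center contains the body. Therefore $\pi Z$ has width at most $4m\alpha$ in some direction of $E$; this is trivially true if $\pi Z$ has empty interior in $E$. As $0\in\pi Z$, this set lies within $4n\alpha$ of an $(m-1)$-dimensional subspace $E'\subset E$. Consequently,

$$\operatorname{dist}(y^i,E')\le\ell^2+5\alpha+4n\alpha\le10n\alpha=\ell_{m-1}^2,\qquad s''\le i\le t.$$

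The induction hypothesis now partitions $[s'',t]$ with sum of squares at most $m\gamma'$. □

Our results apply to the following scheme.

**Algorithm 2.1.** Choose $x^0\in X$ and iterate (3), with $\delta^i$ written as in (4). For some $M\ge0$ and $c_2\in[0,1)$, require

$$\|e^i\|\le M\eta_i\|x^i-x^{i+1}\|,\tag{12}$$

$$\langle e^i,x^i-x^{i+1}\rangle\ge-c_2\|x^i-x^{i+1}\|^2,\tag{13}$$

$$0<\eta_i\le\bar\eta<2(1-c_2)/L,\qquad\textstyle\sum_i\eta_i=\infty.\tag{14}$$

Put $\Lambda:=L+M$ and $\kappa:=1-c_2-L\bar\eta/2\in(0,1)$. From now on, $V$ is the envelope with parameter

$$\lambda:=\min\left\{1,\frac{10^{-4}\kappa}{\Lambda(1+M\bar\eta)^2}\right\}.\tag{15}$$

Let $\bar\beta:=\limsup_i\|b^i\|$. In the manner of Ref. 2, we also use a local level. For an accumulation point $\bar x$, let $\beta(\bar x)$ be the supremum of $\limsup_m\|b^{i_m}\|$ over all subsequences with $x^{i_m}\to\bar x$.

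The plan of the proof is as follows. Normal stability lets us treat a block of radius $\ell$ as one implicit step, with a loss of order $\ell^2$ in the merit function. Lemma 2.2 supplies blocks whose total loss is small compared with the squared residual. This loss is then absorbed by the descent terms.

**Theorem 2.1.** Let $f\in C_L^1(X)$. Put $\theta=1$ if $X$ is normally stable, and $\theta=1/2$ otherwise. Let $Q\subset X$ be compact, with $\|\nabla f\|\le G$ on $Q$. Let $\{x^i\}\subset Q$ be generated by Algorithm 2.1, with $\|b^i\|\le G$ and $\|w^i\|\le\sigma$ for all $i$.

There are a constant $d_1$, depending only on $L,M,c_2,\bar\eta$, and a constant $d_2$, depending only on these numbers and on $X,Q,G$, such that

$$\sum_{i<k}\eta_i\|r(x^i)\|^2\le d_1^2\sum_{i<k}\eta_i\|b^i\|^2+d_2^2\Big(1+\sigma^{2\theta}\sum_{i<k}\eta_i\Big),\qquad\forall k,\tag{16}$$

and:

(i) some accumulation point $\bar x$ satisfies
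$$\|r(\bar x)\|\le d_1\beta(\bar x)+d_2\sigma^\theta;$$

(ii) every accumulation point $\bar x$ satisfies
$$\|r(\bar x)\|\le d_1\bar\beta+d_2\sigma^\theta+d_1\big[V(\bar x)-\liminf_iV(x^i)\big]^{1/2};$$

(iii) if $\{V(x^i)\}$ converges, every accumulation point satisfies $\|r(\bar x)\|\le d_1\bar\beta+d_2\sigma^\theta$.

**Proof.** The letter $c$ denotes small positive constants that depend only on $L,M,c_2,\bar\eta$. The letter $C$ denotes large constants that may also depend on $X,Q,G$, and $C_\gamma$ may depend in addition on $\gamma$. All may change from line to line.

It suffices to treat $0<\sigma\le\sigma_0$, where $\sigma_0\le1$ depends on the same data as $C$. For $\sigma>\sigma_0$, everything follows from $\|r\|\le G$ on $Q$. For $\sigma=0$, assertions (16) and (ii) follow by passing to the limit, and (i) will be deduced from (16).

Components orthogonal to the affine hull of $X$ do not affect the projection. We may thus assume that every $w^i$ is parallel to this hull. Put $y^i:=x^i-w^i$. By (3) and (4),

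$$y^i-y^{i+1}=\eta_i[\nabla f(x^i)+\nu^{i+1}-b^i]-e^i,\qquad\nu^{i+1}\in N(x^{i+1}).\tag{17}$$

Let $a_i:=\|a(y^i)\|$; by Lemma 2.1, $a_i\le C$. Let $\tau_0:=3\lambda/4$. For $I=[j,k]$, define

$$B_I^2:=\sum_{i=j}^{k-1}\eta_i\|b^i\|^2,\qquad P_I:=\sum_{i=j}^{k-1}\eta_i(a_i^2+a_{i+1}^2).$$

A block of radius $\ell$ is *admissible* if $\sigma\le\ell\le1$ and either $X$ is normally stable or the block is a single step. Its *cost* is $\chi:=\ell\min\{\ell,\tau+\|\Delta\|\}$.

*Step 1: Averaging over a block.* For every admissible block $[j,k]$, there are $\hat x\in X$ and $v\in\Phi(\hat x)$ such that

$$\|\hat x-y^k\|\le C\ell,\qquad\|\Delta-\tau v\|\le2\sqrt\tau B+2\Lambda\tau\|\Delta\|+C\ell(\tau+\|\Delta\|).\tag{18}$$

Indeed, $\|x^i-x^k\|\le3\ell$ for $j<i\le k$. For $j\le i<k$, both $\|x^i-x^k\|$ and $\|x^i-x^{i+1}\|$ are at most $\|\Delta\|+6\ell$. Summing (17) and using (2) and (12), we get

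$$\Delta=\tau[\nabla f(x^k)+\nu]+\xi,\qquad\|\xi\|\le\sqrt\tau B+\Lambda\tau(\|\Delta\|+6\ell),$$

where $\nu:=\tau^{-1}\sum_{i=j}^{k-1}\eta_i\nu^{i+1}\in N_{3\ell}(x^k)$.

For a single step, take $\hat x=x^k$ and $v=\nabla f(x^k)+\nu$. Otherwise, let $\omega:=\max\{1,\|\nu\|\}$ and take

$$\hat x:=[x^k+\nu/\omega]^+,\qquad v:=\nabla f(\hat x)+\nu+\omega(x^k-\hat x)\in\Phi(\hat x).$$

By (5) and nonexpansiveness of the projection, $\|x^k-\hat x\|\le\min\{1,3K\ell\}$. Also, $\tau\omega\le\tau(1+G)+\|\Delta\|+\|\xi\|$. Hence

$$\|\Delta-\tau v\|\le\|\xi\|+\tau(L+\omega)\|x^k-\hat x\|\le2\|\xi\|+C\ell(\tau+\|\Delta\|),$$

which proves (18).

*Step 2: Descent over a block.* Every admissible block with $\tau\le\tau_0$ satisfies

$$V(y^j)-V(y^k)\ge cP-c^{-1}B^2-C\chi.\tag{19}$$

Put $u:=\hat x-p(y^j)$, so that $\|u\|\le C$, and let $U:=2B/\sqrt\tau+2\Lambda\|\Delta\|+C\ell$. By (7) and (18),

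$$\begin{aligned}2\lambda[V(y^j)-V(y^k)]&\ge\|\Delta\|^2+2\langle\Delta,y^k-p(y^j)\rangle\\&\ge\|\Delta\|^2+2\tau\langle v,u\rangle-2\tau U\|u\|-C\ell\|\Delta\|.\end{aligned}$$

Applying (6) at $\hat x$ and at $p(y^j)$ gives

$$2\langle v,u\rangle\ge\frac2\lambda\langle a(y^j),u\rangle-2L\|u\|^2\ge\frac1\lambda\big(a_j^2-\|y^j-\hat x\|^2\big)+\frac{\|u\|^2}{2\lambda}.$$

Now use $\|y^j-\hat x\|\le\|\Delta\|+C\ell$ and $2U\|u\|\le\|u\|^2/(2\lambda)+2\lambda U^2$. Since $1-\tau/\lambda-24\lambda\tau\Lambda^2\ge1/5$, we obtain

$$2\lambda[V(y^j)-V(y^k)]\ge\tfrac15\|\Delta\|^2+(\tau/\lambda)a_j^2-24B^2-C\ell\|\Delta\|-C\tau\ell^2.$$

On the block, $a_i\le a_j+3\|\Delta\|+3\ell$, so $P\le54(\tau a_j^2+\|\Delta\|^2+\tau\ell^2)$. Moreover, $\tau\ell^2\le\chi$, and $C\ell\|\Delta\|-\|\Delta\|^2/10$ is at most a constant times $\chi$. This proves (19).

*Step 3: Descent over one step.* Every single step $[j,j+1]$ satisfies

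$$V(y^j)-V(y^{j+1})\ge cP-c^{-1}B^2-C\sigma^2.\tag{20}$$

For $\eta_j\le\tau_0$, this is (19) with $\ell=\sigma$. Let $\eta:=\eta_j>\tau_0$, omit the index on $e$ and $\delta$, and put

$$d:=x^j-x^{j+1},\qquad g:=\nabla f(x^j)+\nu^{j+1}=(d+e+\delta)/\eta.$$

For $z\in X$, (2) and $\langle\nu^{j+1},z-x^{j+1}\rangle\le0$ give

$$f(z)-f(x^{j+1})\ge\langle g,z-x^{j+1}\rangle-(L/2)\|d\|^2-(L/2)\|z-x^j\|^2.$$

Add $\|z-x^j\|^2/(2\lambda)$ and minimize over $z$. Since $V\le f$ on $X$ and $1/[2(1-\lambda L)]\le0.6$,

$$\eta[V(x^j)-V(x^{j+1})]\ge\langle d+e+\delta,d\rangle-\frac{L\eta}2\|d\|^2-\frac{0.6\lambda}{\eta}\|d+e+\delta\|^2.$$

Consider the right side with $\delta$ deleted. If $\Lambda\eta\le0.01$, it is at least $(0.99-0.8\cdot1.01^2)\|d\|^2\ge0.1\|d\|^2$, by (12). Otherwise, by (12)–(15), it is at least

$$[\kappa-60\lambda\Lambda(1+M\bar\eta)^2]\|d\|^2\ge(\kappa/2)\|d\|^2.$$

Restoring $\delta$ changes it by at most $c^{-1}\|\delta\|(\|d\|+\|\delta\|)$. Thus

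$$V(x^j)-V(x^{j+1})\ge c\|d\|^2-c^{-1}\|\delta\|^2.$$

The set $\Phi(x^{j+1})$ contains a vector of norm at most $\|g\|+L\|d\|$. By Lemma 2.1, both $a_j$ and $a_{j+1}$ are at most $c^{-1}(\|d\|+\|\delta\|+\sigma)$. Together with (8) and $\|\delta\|\le\sqrt{\bar\eta}B+2\sigma$, this yields (20).

*Step 4: Descent over a short interval.* Fix $\gamma\in(0,1)$, and let $\sigma$ be sufficiently small in terms of $\gamma$ and the data. We claim that every $I=[s,t]$ with $\tau_I\le\tau_0$ satisfies

$$\max_{s\le i\le t}\|y^i-p(y^s)\|\le18a_s+32B_I+C_\gamma\sigma^\theta,\tag{21}$$

$$V(y^s)-V(y^t)\ge cP_I-c^{-1}B_I^2-\gamma a_s^2-C_\gamma\sigma^{2\theta}.\tag{22}$$

Let $z^0:=p(y^s)$, let $\rho$ be the left side of (21), and put

$$R:=\max\{\rho,B_I,\Gamma\sigma^\theta\}.$$

The constant $\Gamma$ will be chosen in terms of $\gamma$, and we require $\Gamma\sigma^\theta\le1$. Thus $a_s\le R\le C$, with $C$ independent of $\gamma$. Define

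$$Y:=\{z\in X\mid\|z-z^0\|\le2R\},\qquad h(z):=2\langle\nabla f(z^0)-a(y^s)/\lambda,z-z^0\rangle.$$

The optimality condition for $z^0$ shows that $h\ge0$ on $X$.

Let $A\ge\max\{1,R\}$ be a sufficiently large constant of type $C$, independent of $\gamma$. Consider an admissible block $[j,k]\subset I$ of radius $\ell\le R/A$. Then $\hat x\in Y$ and $\|\Delta\|\le2R$. For $z\in Y$, we have $\|\hat x-z\|\le4R$, and so

$$\|y^j-z\|^2-\|y^k-z\|^2\ge\|\Delta\|^2+2\tau\langle v,\hat x-z\rangle-8R\|\Delta-\tau v\|-C\ell\|\Delta\|,$$

$$2\langle v,\hat x-z\rangle\ge2\langle\nabla f(\hat x),\hat x-z\rangle\ge h(\hat x)-h(z)-8R(a_s/\lambda+2LR).$$

Insert (18), in which $C\ell\tau\le\Lambda R\tau$ for large $A$. We obtain

$$\|y^j-z\|^2-\|y^k-z\|^2\ge\tau[h(\hat x)-h(z)]-8R\big[\tau(a_s/\lambda+7\Lambda R)+2\sqrt\tau B\big]-A\chi.\tag{23}$$

We next show that, for large $\Gamma$, every $[s,t']\subset I$ has a partition into admissible blocks of radii at most $R/A$ and total cost at most $\gamma R^2$.

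Suppose first that $X$ is normally stable. Set

$$\mu_i:=128\eta_i\big[(1/\lambda+7\Lambda)^2+4\|b^i\|^2/R^2\big].$$

Then $\mu_I\le A$ for large $A$, and the term $8R[\cdots]$ in (23) is at most $R^2\sqrt{\tau\mu}$. Also, $\chi\le\ell^2$. After translating $z^0$ to the origin and dividing lengths by $R$, inequality (23) implies (10). If $\Gamma\ge1/\ell_*$, all blocks with radii in $[\ell_*R,R/A]$ are admissible. Lemma 2.2 then gives the partition.

For other $X$, use single steps with $\ell=\sigma$, which is at most $R/A$ when $\Gamma\ge A$. Since $\Delta=y^i-y^{i+1}$ is parallel to the affine hull of $X$, there is $z\in X$ with $\|z-o_X\|\le\alpha_X$ and $\langle\Delta,z-o_X\rangle=\alpha_X\|\Delta\|$. By (17), $\langle\Delta,x^{i+1}-z\rangle\ge-C\eta_i$. Therefore

$$\|y^i-o_X\|^2-\|y^{i+1}-o_X\|^2\ge2(\alpha_X-\sigma)\|\Delta\|-C\eta_i.$$

For $\sigma\le\alpha_X/2$, summation bounds the length of the path by $C$. The total cost is then at most $C\sigma$, which is at most $\gamma R^2$ when $\Gamma^2\ge C/\gamma$.

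To prove (21), we may assume that $\gamma\le1/(4A)$. Choose $t'$ at which the maximum $\rho$ is attained. Summing (23) with $z=z^0$ over the partition of $[s,t']$ gives

$$\rho^2\le a_s^2+8R(a_s+7\lambda\Lambda R+2B_I)+A\gamma R^2\le R(9a_s+16B_I)+R^2/2.$$

If $R=\rho$, then $R\le18a_s+32B_I$. Hence in every case $R\le18a_s+32B_I+\Gamma\sigma^\theta$, which proves (21).

Finally, summing (19) over the partition of $I$ gives

$$V(y^s)-V(y^t)\ge cP_I-c^{-1}B_I^2-C\gamma R^2.$$

Insert the bound for $R$. As $C$ is independent of $\gamma$, replacing $\gamma$ by a small multiple of itself proves (22).

*Step 5: Proof of (16) and (i).* Let $T_i:=\tau_{[0,i]}$, and let $P$ and $B$ refer to $[0,k]$. For $u\in[0,\tau_0)$, mark step $i<k$ if $[T_i,T_{i+1})$ meets the grid $u+\tau_0\mathbb Z$. Step $i$ is marked for a fraction at most $\eta_i/\tau_0$ of the values of $u$. We can thus fix $u$ so that

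$$\sum_{i\text{ marked}}a_{i+1}^2\le P/\tau_0.$$

At most $1+T_k/\tau_0$ steps are marked. Each maximal run of unmarked steps has $\tau\le\tau_0$, and it begins at 0 or immediately after a marked step. Apply (20) to the marked steps and (22) to the runs:

$$V(y^0)-V(y^k)\ge(c-\gamma/\tau_0)P-c^{-1}B^2-\gamma a_0^2-C_\gamma(1+T_k)\sigma^{2\theta}.$$

Take $\gamma=c\tau_0/2$. By Lemma 2.1, the left side is at most $C$, and $\|r(x^i)\|\le c^{-1}(a_i+\sigma)$. This proves (16).

Since $T_k\to\infty$, (16) implies

$$\liminf_i\big(\|r(x^i)\|^2-d_1^2\|b^i\|^2\big)\le d_2^2\sigma^{2\theta}.$$

A convergent subsequence along which this lower limit is attained gives (i).

*Step 6: Proof of (ii) and (iii).* Given $s$, let $t$ be the first index with $\tau_{[s,t]}>\tau_0/2$. Let $P$ and $B$ refer to $[s,t]$, and put

$$W:=V(x^s)-\inf_{i\ge s}V(x^i),\qquad\hat R:=18a_s+32B+C_\gamma\sigma^\theta.$$

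By (21), $a_i\le c^{-1}\hat R$ for $s\le i<t$. The same holds for $i=t$ if $\tau_{[s,t]}\le\tau_0$. Otherwise $\eta_{t-1}>\tau_0/2$, and $a_t^2\le2P/\tau_0$. Hence (8) and Young's inequality give

$$V(y^s)-V(y^i)\le W+\gamma(a_s^2+B^2+P)+C_\gamma\sigma^{2\theta},\qquad s\le i\le t.\tag{24}$$

Let $\mathcal E$ stand for any quantity of the form $c^{-1}(W+B^2+\gamma a_s^2)+C_\gamma\sigma^{2\theta}$. Apply (22) to $[s,t-1]$ and (20) to the last step. For small $\gamma$, comparison with (24) yields $P\le\mathcal E$. Thus some $i\in[s,t-1]$ satisfies both $a_i^2\le\mathcal E$ and $V(y^s)-V(y^i)\le\mathcal E$.

Let $D:=\|p(y^s)-p(y^i)\|\le\hat R+a_i$. By (6) at $p(y^i)$, and since $\lambda L\le10^{-4}$,

$$\begin{aligned}2\lambda[V(y^s)-V(y^i)]&\ge a_s^2-a_i^2-2a_iD-\lambda LD^2\\&\ge a_s^2-(1+10^4)a_i^2-2\cdot10^{-4}D^2\\&\ge a_s^2/2-\mathcal E.\end{aligned}$$

Therefore $a_s^2\le\mathcal E$. Fixing a sufficiently small $\gamma$, we get

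$$a_s^2\le c^{-1}(W+B^2)+C\sigma^{2\theta},\qquad B^2\le(1+\bar\eta)\sup_{i\ge s}\|b^i\|^2.$$

Letting $s\to\infty$ along a subsequence with $x^s\to\bar x$ proves (ii). Assertion (iii) follows by continuity of $V$. □

**Remark 2.1.** Ref. 2 assumes bounded perturbations, condition (13), the bound $\|e^i\|\le c_1\|x^i-x^{i+1}\|$ with $c_1<1$, and

$$0<c_3\le\liminf_i\eta_i,\qquad\limsup_i\eta_i\le\min\{1,2(1-c_2)/L-c_3\}.$$

A tail of such a sequence satisfies (12)–(14) with $M=2c_1/c_3$. Taking $w^i=0$ and $b^i=\delta^i/\eta_i$, we recover part (i) of Solodov's theorem, for every $X$. Our parts (ii) and (iii) are counterparts of his, with $V$ in place of $f$ and the global level $\bar\beta$ in place of a local one.

**Remark 2.2.** A decomposition (4) can be read off from partial sums. Suppose that $\|\sum_{i=j}^{k-1}\delta^i\|\le\epsilon\le1$ whenever $\tau_{[j,k]}\le1+\bar\eta$. Divide the steps into consecutive groups with $1\le\tau\le1+\bar\eta$. On each group, let $b^i$ be the sum of its perturbations divided by $\tau$. Then (4) holds with $\|b^i\|\le\epsilon$ and $\|w^i\|\le2\epsilon$, and (i) gives accuracy $O(\epsilon^\theta)$.

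## 3. Applications

Throughout this section, the iterates are assumed to remain in a compact set $Q\subset X$. This is automatic when $X$ is bounded.

### 3.1. Gradient Projection and Error Feedback

Gradient projection has $e^i=0$, so Theorem 2.1 applies with $M=c_2=0$ and any $\bar\eta<2/L$.

As an example, let a compression map $\mathcal C$ satisfy $\|\mathcal C(u)-u\|\le q\|u\|$ with $q<1$. Error feedback (see Refs. 9 and 12) starts from $u^0=0$ and iterates

$$g^i=\mathcal C(\nabla f(x^i)+u^i),\qquad u^{i+1}=u^i+\nabla f(x^i)-g^i,\qquad x^{i+1}=[x^i-\eta g^i]^+.$$

Here (4) holds with $b^i=0$ and $w^i=\eta u^i$. By induction, $\|u^i\|\le qG/(1-q)$. On a normally stable set, some accumulation point therefore has residual $O(\eta)$.

### 3.2. Proximal and Extragradient Methods

The inexact proximal step

$$x^{i+1}=[x^i-\eta_i\nabla f(x^{i+1})+\delta^i]^+$$

has $e^i=\eta_i[\nabla f(x^i)-\nabla f(x^{i+1})]$. It is covered with $M=L$ and $c_2=L\bar\eta$, provided $\bar\eta<2/(3L)$.

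The extragradient step is

$$u^i=[x^i-\eta_i\nabla f(x^i)]^+,\qquad x^{i+1}=[x^i-\eta_i\nabla f(u^i)+\delta^i]^+.$$

For $\bar\eta=1/(3L)$, nonexpansiveness gives $\|x^i-u^i\|\le\frac32(\|x^i-x^{i+1}\|+\|\delta^i\|)$. We can thus write

$$\eta_i[\nabla f(x^i)-\nabla f(u^i)]=e^i+\eta_i\tilde b^i,$$

where $e^i$ satisfies (12) and (13) with $M=3L/2$ and $c_2=1/2$, and $\|\tilde b^i\|\le\|b^i\|/2+3L\sigma$. Adding $\tilde b^i$ to the bias changes only the constants in Theorem 2.1.

### 3.3. Incremental Gradient Projection

Let $f=m^{-1}\sum_{j=1}^mf_j$, where $f_j\in C_L^1(X)$ and $\|\nabla f_j\|\le G$ on $Q$. Consider

$$x^{i+1}=[x^i-\eta\nabla f_{j(i)}(x^i)]^+,\qquad0<\eta\le1/L,\tag{25}$$

where each pass of $m$ steps uses every component once, in any order. Put $\psi_i:=\nabla f-\nabla f_{j(i)}$. For a pass beginning at $s$, define

$$b^i:=\psi_i(x^i)-\psi_i(x^s),\qquad w^i:=\eta\sum_{l=s}^{i-1}\psi_l(x^s).$$

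The last sum vanishes at the end of the pass. Hence (4) holds, with

$$\|b^i\|\le\min\{4G,2LGm\eta\},\qquad\|w^i\|\le2Gm\eta.\tag{26}$$

Suppose that $X$ is normally stable. By (16), the average of $\|r(x^i)\|^2$ over $T$ passes is $O(1/(m\eta T)+(m\eta)^2)$. For $m\eta=T^{-1/3}/L$, this is $O(T^{-2/3})$. This is the order in $T$ obtained in Ref. 11 for a modified method, although our constant depends on $X$.

We now prove the converse of the linear bound.

**Theorem 3.1.** For a nonempty closed convex set $X\subset\Re^n$, the following are equivalent:

(a) $X$ is normally stable.

(b) Theorem 2.1(i) holds on $X$ with $\theta=1$ and with constants that depend only on $L,M,c_2,\bar\eta,X,Q,G$.

(c) For every compact $Q\subset X$ and all $L,G,m$, there is a constant $C$ such that, for all components and stepsizes as above, every sequence (25) contained in $Q$ has an accumulation point with $\|r(\bar x)\|\le C\eta$.

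**Proof.** Theorem 2.1 shows that (a) implies (b), and (26) shows that (b) implies (c).

Assume (c). Let $x\in Q$, $\nu\in N_\rho(x)$, and $\|\nu\|\le1$. The left side of (5) is at most 1, so we may suppose that $\rho\le\min\{1,\alpha_X/2\}$. By Carathéodory's theorem for cones,

$$\nu=\nu^1+\dots+\nu^n,\qquad\nu^j\in N(z^j),\quad\|z^j-x\|\le\rho.$$

Project all $\nu^j$ onto the subspace parallel to the affine hull of $X$. They remain normals, $\|\nu\|$ does not increase, and $[x+\nu]^+$ is unchanged. Now

$$\alpha_X\|\nu^j\|\le\langle\nu^j,z^j-o_X\rangle\le\langle\nu^j,x-o_X\rangle+\rho\|\nu^j\|,$$

so that $\sum_j\|\nu^j\|\le2\|x-o_X\|/\alpha_X$.

Take $m=n$, $L=1$, and $\eta=\rho$. With indices modulo $n$, define

$$f_j(u):=\tfrac12\|u-z^j\|^2+\langle(z^j-z^{j+1})/\rho-n\nu^{j+1},u\rangle.$$

On the compact set $\{u\in X\mid\operatorname{dist}(u,Q)\le1\}$, the gradients of these functions are bounded in terms of $X$ and $Q$ alone. Since

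$$z^j-\eta\nabla f_j(z^j)=z^{j+1}+n\rho\nu^{j+1},$$

method (25), started at $z^1$ with the cyclic order, cycles through the points $z^j$.

Let $\bar z$ be their mean. Then $\nabla f(u)=u-\bar z-\nu$, and so $r(z^j)=z^j-[\bar z+\nu]^+$. By (c), for some $j$,

$$\|x-[x+\nu]^+\|\le\|r(z^j)\|+2\rho\le(C+2)\rho.$$

This is (5). □

**Example 3.1.** The exponent $1/2$ is attained on a fixed convex problem. Let

$$X=\{x\in\Re^3\mid x_3\ge x_1^2,\ x_3\ge|x_2|\},\qquad f_1(x)=x_3+3x_2,\quad f_2(x)=x_3-3x_2.$$

For $0<\eta\le1$, put $z^\pm:=(\sqrt\eta,\pm\eta,\eta)$. Then $z^+-\eta\nabla f_1=z^-+\eta(0,-1,-1)$, and $(0,-1,-1)\in N(z^-)$. By symmetry, (25) started at $z^+$ alternates between $z^+$ and $z^-$. Here $b^i=0$ and $\sigma=3\eta$.

Let $z$ be either point, and let $u:=z-r(z)$. Testing the projection inequality with $0\in X$ gives

$$u_1^2\le u_3\le\langle r(z),u\rangle.$$

If $\|r(z)\|\le\sqrt\eta/5$, then $u_1^2\ge0.64\eta$ and $\|u\|\le2\sqrt\eta$, so that $\langle r(z),u\rangle\le0.4\eta$. This is a contradiction. Both accumulation points therefore have residual greater than $\sqrt\eta/5$.

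### 3.4. Particular Feasible Sets

**Proposition 3.1.** A nonempty closed convex set $X$ is normally stable in each of the following cases:

(a) $X$ is a polyhedron.

(b) $X=\{x\mid g_j(x)\le0,\ j=1,\dots,q\}$, where the $g_j$ are convex with locally Lipschitz gradients, and the active gradients are linearly independent at each point of $X$.

(c) $n\le2$.

Moreover, a closed convex cone is normally stable only if it is polyhedral.

**Proof.** By compactness, it suffices to check (5) for small $\rho$ and for $x$ near a given $\bar x\in X$. If $\nu'\in N(x')$, then $x'=[x'+\nu']^+$, and so

$$\|x-[x+\nu]^+\|\le2\|x-x'\|+\|\nu-\nu'\|.$$

We find such a pair $(x',\nu')$ within $O(\rho)$ of $(x,\nu)$.

In (a) and (b), let $J$ index the constraints that are active at some point of $X$ within $\rho$ of $x$. They are all active at $\bar x$, and their values at $x$ are $O(\rho)$. There is a point $x'\in X$ within $O(\rho)$ of $x$ at which they are all active. In (a), this follows from Hoffman's bound (Ref. 17): the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. In (b), the constraints active at $\bar x$ form part of a $C^1$ coordinate system, and we set the coordinates in $J$ to zero.

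In (a), we then have $\nu\in N(x')$. In (b), write $\nu=\sum t_{lj}\nabla g_j(z^l)$, where $t_{lj}\ge0$, $j\in J$, and $\|z^l-x\|\le\rho$. By independence, some fixed vector $u$ satisfies $\langle\nabla g_j,u\rangle\ge1$ near $\bar x$ for all constraints active at $\bar x$. Thus $\sum t_{lj}\le\|u\|$, and $\nu':=\sum t_{lj}\nabla g_j(x')$ is as required.

In (c), a nonpolyhedral $X$ has interior points in $\Re^2$, and only boundary points $\bar x$ need attention. Near such a point, in suitable orthonormal coordinates, $X$ is the epigraph of a Lipschitz convex function of one variable. Its subgradients over an interval fill an interval. Hence any nonzero $\nu\in N_\rho(x)$ is a normal at a point of the graph within $O(\rho)$ of $x$.

Finally, let $X$ be a normally stable cone, with polar $X^\circ$. Then $N(z)=X^\circ\cap z^\perp$ for $z\in X$. Fix $x\in X$. For all small $\rho$, the span of $N_\rho(x)$ is one fixed subspace $H$. Choose finitely many normals $\nu^l$, at points within $\rho$ of $x$, that span $H$ and whose sum $\nu$ has norm at most 1.

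For $0<t\le1$, we have $\nu\in N_{t\rho}(tx)$. By (5) on the segment $[0,x]$, the point $x_t:=[tx+\nu]^+/t$ satisfies

$$\|x_t-x\|\le K\rho,\qquad\nu+t(x-x_t)\in N(x_t).$$

An accumulation point $x'$ of $x_t$ as $t\to0$ has $\langle\nu,x'\rangle=0$. Since each $\langle\nu^l,x'\rangle\le0$, it follows that $x'\perp H$. Letting $\rho\to0$ gives $x\perp H$. Therefore $N(z)\subset N(x)$ for all $z\in X$ near $x$.

We conclude in the spirit of Klee (Ref. 18). Let $z\in X$ be close to $x$, and put $u:=2z-x$ and $\xi:=u-[u]^+$. The vector $\xi$ is normal at $[u]^+$, hence also at $x$. Thus

$$\|\xi\|^2=2\langle\xi,z-x\rangle+\langle\xi,x-[u]^+\rangle\le0,$$

and $2z-x\in X$. The cube $[-1,1]^n$ has the same local property, and hence so does $X\cap[-1,1]^n$. The extreme points of this compact set therefore cannot accumulate. It is a polytope, and the cone $X$ that it generates is polyhedral. □

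## 4. Concluding Remarks

For bounded iterates, Solodov's linear estimate extends from the size of the perturbations to the size of their partial sums, with uniform constants, exactly on normally stable sets. It holds on boxes, simplices and Euclidean balls. It fails on second-order cones of dimension at least three and on semidefinite cones of order at least two, where the square-root estimate still applies.

As in Ref. 2, the unconditional bound concerns one accumulation point, supplemented here by the average bound (16). The coefficient $d_1$ of the bias is independent of $X$ and $n$. The coefficient $d_2$ produced by Lemma 2.2, however, grows doubly exponentially with $n$, and we do not know its true order. We have also not determined the best exponent for individual sets that violate (5), apart from Example 3.1.
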